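# ε-Optimal Control of a Finite Markov Chain in a Hidden Stationary Environment

Claude

*Autonomous unpublished manuscript*

**1.** We study a controlled Markov chain with finitely many states, controls and signals. Its bounded rewards and its transition probabilities are driven by a stationary random process, the *environment*. The controller observes the signals, but neither the state nor the environment. The long-run average reward is measured by the lower limit (Criterion 1) or the upper limit (Criterion 2) of its expectation. The problem has a *uniform value* if the optimal $N$-step averages converge and their limit is the supremum for both criteria. A single policy is then ε-optimal for all long horizons.

E. A. Feinberg [1] proved that the two criteria have the same supremum for every completely observed finite chain, with no recurrence assumption. The counterexample in §5 of [1] is in effect a finite chain with time-dependent data, so time dependence has to be restricted. We ask which stationary time dependence can be allowed when the controller does not see it. The answers are placed next to the earlier results in the table. Squares V–VIII are proved here.

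**TABLE.** Finite state and signal sets, no recurrence assumptions

| Hidden from the controller | Finite control set | Infinite control set |
|---|---|---|
| Nothing | I. A stationary policy is optimal [2]. | II. A nonrandomized Markov policy is ε-optimal for both criteria [1]. |
| The state | III. There is a uniform value [3]. Nonrandomized policies [5], and even finite automata [6], are ε-optimal. | IV. There is a uniform value [4]. |
| The state and a constant parameter with an arbitrary prior | V. There is a uniform value, and finite automata are ε-optimal (Corollary 1). | VI. The two suprema may differ, even for compact control sets and continuous data (Example 1). |
| The state and a stationary environment | VII. For *regular* chains, discrete spectrum of the environment gives a uniform value (Theorem 1). Every other ergodic environment drives a regular chain with no uniform value (Theorem 2). | VIII. As in VI. |

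A chain is *regular* if its set of possible transitions does not change with time. This assumption cannot be dropped from Theorem 1 (Example 2). It is not needed when the data depend only on the current symbol of a finite-valued, absolutely regular process (Theorem 3).

The results of [3]–[6] cover a parameter with finitely many values. They rely on the finite dimension of the set of posterior distributions. With a continuous prior, the posteriors may become mutually singular in the limit, and compactness in total variation is lost. The classical average-reward results for an unknown parameter (see [7], [8]) as a rule assume recurrence, so that no mistake is irreversible. For deterministic transitions and a stationary environment known in advance, convergence of the $N$-step averages follows from [9].

Several ideas below come from earlier work. Invariant limits of occupation measures are used in [10] and [5]. Sorting the possible states by their long-run reward, and restarting a policy in blocks, comes from [6]. Lemma 5 is a form of the bounded complexity of systems with discrete spectrum [11]. The second construction in §4 is related to the random scenery example of [12]. The main new step is to show that, in the limiting regime, the controller's knowledge evolves by an isometry and a finite automaton (Lemma 2). This knowledge can then be rounded off once, at a small loss for all time.

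**2.** An *environment* is a standard Borel probability space $(\Omega,P)$ with an invertible measure-preserving transformation $\theta$, not necessarily ergodic. It has *discrete spectrum* if $L^2(P)$ is spanned by eigenfunctions, that is, by functions with $f\circ\theta=\lambda f$ for a constant $\lambda$.

A *finite controlled Markov process* (CMP) over the environment has finite sets $X$, $A$, $Y$ of states, controls and signals. Its data are rewards $q(\omega,x,a)\in[0,1]$, transition probabilities $p(z,y\mid\omega,x,a)$ and an initial distribution $p_0(x\mid\omega)$, all Borel in $\omega$. First $\omega$ is drawn from $P$ and $x_0$ from $p_0$. At step $t=0,1,\dots$ a control $a_t$ is chosen and earns $q_t=q(\theta^t\omega,x_t,a_t)$. Then $(x_{t+1},y_{t+1})$ is drawn from $p(\cdot\mid\theta^t\omega,x_t,a_t)$.

A *policy* $\pi$ chooses $a_t$, possibly at random, as a function of the earlier controls and of $y_1,\dots,y_t$. A nonrandomized policy is a map $\sigma$ from finite words over $Y$ to $A$. These maps form a compact metrizable space $\Sigma$, and every policy is a mixture of them. We write $\sigma[y]$ for the continuation $h\mapsto\sigma(yh)$. A *finite automaton* is a nonrandomized policy whose control is a function of a finite memory that is updated by the signals.

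Put $\bar q_N=N^{-1}\sum_{t<N}q_t$ and
$$u(\pi)=E^\pi\liminf_N\bar q_N,\qquad w(\pi)=\liminf_NE^\pi\bar q_N,\qquad W(\pi)=\limsup_NE^\pi\bar q_N .$$
Let $v=\sup w$, $V=\sup W$, $v_N=\sup_\pi E^\pi\bar q_N$ and $v^*=\limsup v_N$. Then
$$\sup_{\sigma\in\Sigma}u(\sigma)\le v\le V\le v^*,\qquad v\le\liminf v_N. \tag{1}$$
Thus there is a uniform value exactly when $v=v^*$.

Let $\Gamma(\omega)=\{(x,a,z,y):p(z,y\mid\omega,x,a)>0\}$. The CMP is *regular* if $\Gamma(\theta\omega)=\Gamma(\omega)$ almost surely. The positive probabilities need not be bounded away from zero.

For $\sigma\in\Sigma$ started from a fixed pair $(\omega,x)$, we denote by $g_n(\omega,x,\sigma)$ the expectation of $\bar q_n$, and by $g(\omega,x,\sigma)$ that of $\liminf\bar q_N$.

**3. Theorem 1.** *Suppose that the environment has discrete spectrum and the finite CMP is regular. Then $\lim v_N$ exists, and for every $\varepsilon>0$ there is a nonrandomized policy $\sigma$ with*
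$$u(\sigma)\ge\lim v_N-\varepsilon .$$
*In particular, $v=V=\lim v_N$.*

**Corollary 1.** *Let the data of a finite CMP depend on an unknown constant parameter with an arbitrary prior, that is, let $\theta$ be the identity. Then there is a uniform value. For every $\varepsilon>0$ there is a finite automaton $\sigma$ under which $\bar q_N$ converges almost surely and $w(\sigma)=W(\sigma)\ge V-\varepsilon$.*

**Theorem 2.** *Suppose that the environment does not have discrete spectrum, and that it is either ergodic, or aperiodic with zero entropy. Then there is a regular CMP over it with two states, two controls and three signals for which $V<v^*$.*

**Corollary 2.** *An ergodic environment has discrete spectrum if and only if every regular finite CMP over it has a uniform value.*

REMARK 1. Theorem 1 covers regular CMPs with quasi-periodic data that have known frequencies, uniformly distributed unknown phases, and any other unknown constant parameters. An unknown frequency is different. The map $(\alpha,\phi)\mapsto(\alpha,\phi+\alpha)$ of the torus, with Lebesgue measure, falls under Theorem 2.

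REMARK 2. In proving Theorem 1 we may assume that $\Omega$ is a compact metric space and $\theta$ an isometry. Indeed, the modulus of an eigenfunction is invariant, so truncations of eigenfunctions are eigenfunctions. Hence countably many eigenfunctions $f_j$ with $|f_j|\le1$ generate the σ-field modulo null sets. Replace $\omega$ by $(f_j(\omega))_j$. Then $\Omega$ becomes a product of closed discs, and $\theta$ rotates each coordinate.

We first replace the long finite horizons by one stationary process. Consider the space $\Omega\times(X\times\Sigma\times Y)^{\mathbb Z}$ with coordinates $\omega,x_t,\sigma_t,y_t$. Let $\Theta$ apply $\theta$ to $\omega$ and shift the other coordinates. Let $a_t$ be the value of $\sigma_t$ at the empty word, and define $q_t$ as before. Let $\mathcal F_t$ be generated by the $\sigma_s,y_s$ with $s\le t$. Let $\mathcal G_t$ be generated by $\mathcal F_t$, $\omega$ and the $x_s$ with $s\le t$.

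**Lemma 1.** *Let $\Omega$ be compact metric and $\theta$ a homeomorphism. There is a $\Theta$-invariant probability $Q$, with marginal $P$ on $\Omega$, that has the following properties.*

*(a) Almost surely $\sigma_{t+1}=\sigma_t[y_{t+1}]$. Given $\mathcal G_t$, the pair $(x_{t+1},y_{t+1})$ has distribution $p(\cdot\mid\theta^t\omega,x_t,a_t)$.*

*(b) $E_Qq_0=v^*$.*

*(c) Let $\tau_1,\tau_2,\ldots\in\Sigma$, let $J$ be an $\mathcal F_0$-measurable index, and let $\delta>0$. Then the original CMP has a policy $\sigma\in\Sigma$ with*
$$u(\sigma)\ge E_Q\,g(\omega,x_0,\tau_J)-\delta .$$
*After a fixed number of steps this policy passes to one of the $\tau_i$.*

PROOF. Choose $N_k\to\infty$ with $v_{N_k}\to v^*$, and let $\sigma^k\in\Sigma$ be optimal for $N_k$ steps. Run $\sigma^k$, and let $\sigma_t$ be its continuation after $y_1,\dots,y_t$. Give fixed values to $y_0$ and to all coordinates with negative times. Let $Q_k$ be the average of the images of the resulting law under $\Theta^t$, $0\le t<N_k$. By compactness we may assume that $Q_k$ converges weakly to some $Q$, which is $\Theta$-invariant.

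Call a bounded Borel function *cylindrical* if it depends only on $\omega$ and on finitely many of the finite-valued variables $x_t,y_t,\sigma_t(h)$. All the $Q_k$ have marginal $P$, and continuous functions are dense in $L^1(P)$. Hence the integrals of cylindrical functions converge. This gives (b).

For every $\mathcal G_0$-measurable cylindrical function $\Phi$, the function
$$\Phi\cdot\big(1\{x_1=z,\,y_1=y\}-p(z,y\mid\omega,x_0,a_0)\big)$$
has integral zero under each $Q_k$, and therefore under $Q$. The relation $\sigma_1=\sigma_0[y_1]$ defines a closed set. With invariance, this gives (a).

For (c), change $J$ on a set of probability less than $\delta/2$ into an index $J'$ that depends on finitely many of the $y_s,\sigma_s(h)$ with $s\le0$. Then $g(\omega,x_0,\tau_{J'})$ is cylindrical. So for some $k$ and some $t<N_k$, its expectation under the $t$-th shift of the law of $\sigma^k$ is at least $E_Qg(\omega,x_0,\tau_J)-\delta$. Under that law $J'$ is determined by the first $t$ signals. Follow $\sigma^k$ for $t$ steps and then pass to $\tau_{J'}$. The first $t$ rewards do not affect $\liminf\bar q_N$. The lemma is proved.

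For the rest of this section the hypotheses of Theorem 1 are in force, $\varepsilon>0$ is fixed, and $E=E_Q$. By the ergodic theorem, $\bar q_N$ converges $Q$-almost surely to an invariant variable $\bar q_\infty$ with mean $v^*$. This variable is also the limit of the averages over negative times, so it is measurable with respect to every $\mathcal G_t$. By Lemma 1(a),
$$g_n(\omega,x_0,\sigma_0)=E(\bar q_n\mid\mathcal G_0)\to\bar q_\infty\quad\text{almost surely}. \tag{2}$$

Put $c_*=\varepsilon\lfloor\bar q_\infty/\varepsilon\rfloor$. We call $s_t=(x_t,c_*,\Gamma(\omega))$ the *marked state*. It lies in the finite set $S$ of triples $(x,c,\Gamma)$ with $x\in X$, $c\in\varepsilon\mathbb Z\cap[0,1]$ and $\Gamma\subset X\times A\times X\times Y$.

Let $\mathcal L$ be the set of subsets of $S$, and $\mathcal B$ the finite set of all maps from $\mathcal L$ to itself. Define $b_{a,y}\in\mathcal B$ by
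$$b_{a,y}L=\{(z,c,\Gamma):\ (x,c,\Gamma)\in L\text{ and }(x,a,z,y)\in\Gamma\text{ for some }x\}.$$

Let $\mathcal M$ be the compact space of probabilities on $\Omega\times\mathcal L$ with the Kantorovich metric, where $\mathcal L$ carries the discrete metric. The map $\theta$ acts on $\mathcal M$ through the first coordinate, and each $b\in\mathcal B$ through the second. The action of $\theta$ is an isometry and commutes with every $b$. No $b$ increases distances.

Finally, put
$$L_t=\{s\in S:\ Q(s_t=s\mid\mathcal F_t,\omega)>0\},$$
and let $M_t\in\mathcal M$ be the conditional distribution of $(\theta^t\omega,L_t)$ given $\mathcal F_t$. Both processes are stationary. Almost surely $s_0\in L_0$ and $M_0(\Omega\times\{L_0\})>0$.

**Lemma 2.** *Almost surely,*
$$L_{t+1}=b_{a_t,y_{t+1}}L_t,\qquad M_{t+1}=\theta\, b_{a_t,y_{t+1}}M_t. \tag{3}$$
*There is a finite $\theta$-invariant measure $\nu$ on $\mathcal M$ such that, for every $b\in\mathcal B$, the law of $bM_0$ is at most $\nu$.*

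PROOF. Modulo null sets, $\mathcal F_{t+1}$ is generated by $\mathcal F_t$ and $y_{t+1}$. The first relation therefore follows from Bayes' formula, Lemma 1(a) and regularity.

Let $f$ be an eigenfunction with eigenvalue $\lambda$. Then
$$E(f(\omega)\mid\mathcal F_0)\circ\Theta=\lambda\,E(f(\omega)\mid\mathcal F_1).$$
Since $|\lambda|=1$, the two conditional expectations have equal $L^2$ norms. Since $\mathcal F_0\subset\mathcal F_1$, they coincide. The eigenfunctions span $L^2(P)$, so $\omega$ has the same conditional distribution given $\mathcal F_1$ as given $\mathcal F_0$.

Next, $L_1$ is a function of $L_0$ and of $\mathcal F_1$-measurable variables. Hence the conditional entropies satisfy
$$H(L_1\mid\mathcal F_1,\omega)\le H(L_0\mid\mathcal F_1,\omega)\le H(L_0\mid\mathcal F_0,\omega).$$
The outer terms are finite and, by stationarity, equal. Thus $L_0$ has the same conditional distribution given $(\mathcal F_1,\omega)$ as given $(\mathcal F_0,\omega)$.

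Together these facts show that the conditional distribution of $(\omega,L_0)$ given $\mathcal F_1$ is $M_0$. Applying $\theta$ and $b_{a_0,y_1}$ gives the second relation.

Put $O(M)=\{bM:b\in\mathcal B\}$. By (3), $O(M_1)\subset\theta O(M_0)$. The cardinalities of these two finite sets have the same distribution, so the sets are almost surely equal. The measure $\nu(\cdot)=E\,\#\big(O(M_0)\cap\,\cdot\,\big)$ has the required properties. The lemma is proved.

A *block* of length $n$ is a nonrandomized policy $\beta$ for $n$ steps. For $h\in Y^n$, let $b_{\beta,h}$ be the composition of the $n$ maps $b_{a,y}$ that occur when $\beta$ receives the signals $h$. Define the *loss*
$$\Delta_n(\omega,L,\beta)=\max_{(x,c,\Gamma)\in L}\big(c-g_n(\omega,x,\beta)\big)^+ .$$
It lies in $[0,1]$. We set it equal to zero if $L$ is empty, or if $\beta$ is replaced by an extra symbol $\partial$.

**Lemma 3.** *There are a Borel set $\mathcal A\subset\mathcal M$ containing $M_0$ almost surely, a number $n$, and a Borel choice of blocks $\beta(M)$, $M\in\mathcal A$, of length $n$, such that*
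$$|\mathcal B|\int_{\mathcal A}\nu(dM)\int\Delta_n(\omega,L,\beta(M))\,M(d\omega,dL)\le\varepsilon , \tag{4}$$
*and such that $\nu$-almost every $M\in\mathcal A$ has the following property for all $L$ and $h$:*
$$\text{if }M(\Omega\times\{L\})>0\text{ and }b_{\beta(M),h}L\ne\varnothing,\text{ then }\theta^nb_{\beta(M),h}M\in\mathcal A. \tag{5}$$

PROOF. Let $\mu$ be the law of $M_0$, and put $\mathcal A=\{d\mu/d\nu>0\}$. On $\mathcal A$ the measures $\mu$ and $\nu$ are equivalent. Write $\sigma_0|n$ for the first $n$ steps of $\sigma_0$.

Fix $s=(x,c,\Gamma)$. The event $\{\liminf_ng_n(\omega,x,\sigma_0)<c\}$ is determined by $\mathcal F_0$ and $\omega$. By (2), its intersection with $\{s_0=s\}$ is null. Therefore $s\notin L_0$ almost surely on this event. Since $S$ is finite, $\Delta_n(\omega,L_0,\sigma_0|n)\to0$ almost surely.

Among the blocks $\beta$ with $Q(\sigma_0|n=\beta\mid M_0=M)>0$, let $\beta(M)$ be the first, in a fixed order, that minimizes $\int\Delta_n(\cdot,\cdot,\beta)\,dM$. Denote the minimum by $\eta_n(M)$. Since $\sigma_0$ is $\mathcal F_0$-measurable,
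$$\int\eta_n\,d\mu\le E\,\Delta_n(\omega,L_0,\sigma_0|n)\to0 .$$
The $\eta_n$ are bounded by 1, so $\int_{\mathcal A}\eta_n\,d\nu\to0$ as well. Choose $n$ so that (4) holds.

Given $\mathcal F_0$ and $\omega$, the next $n$ signals equal $h$ with positive probability whenever $b_{\sigma_0|n,h}L_0\ne\varnothing$. Consider the $\mathcal F_0$-measurable event that $\sigma_0|n=\beta(M_0)$ and $M_0$ violates (5). On this event, (3) shows that $M_n\notin\mathcal A$ with positive conditional probability. But $M_n\in\mathcal A$ almost surely, so the event is null.

Since $Q(\sigma_0|n=\beta(M_0)\mid M_0)>0$, the points of $\mathcal A$ that violate (5) form a $\mu$-null set, and hence a $\nu$-null set. The lemma is proved.

Put $\beta(M)=\partial$ outside $\mathcal A$. To each $M\in\mathcal M$ we attach a policy $\tau_M\in\Sigma$. It keeps in memory the composition
$$B_t=b_{a_{t-1},y_t}\circ\dots\circ b_{a_0,y_1}\in\mathcal B ,$$
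where $B_0$ is the identity. At time $jn$ it starts the block $\beta(\theta^{jn}B_{jn}M)$, or a fixed block if this symbol is $\partial$.

Call $M$ *safe* if $M\in\mathcal A$ and every point $\theta^{jn}bM$ ($j\ge0$, $b\in\mathcal B$) that lies in $\mathcal A$ satisfies (5). By Lemmas 2 and 3, $M_0$ is almost surely safe. Put
$$d_j(M,\omega,L)=\max_{b\in\mathcal B}\Delta_n\big(\theta^{jn}\omega,\,bL,\,\beta(\theta^{jn}bM)\big),\qquad D=\limsup_m\frac1m\sum_{j<m}d_j .$$

**Lemma 4.** *(a) Suppose that $M$ is safe, $M(\Omega\times\{L\})>0$, $(x,c,\Gamma)\in L$, and $\Gamma(\theta^t\omega)=\Gamma$ for all $t$. Then*
$$g(\omega,x,\tau_M)\ge c-D(M,\omega,L).$$

*(b) $E\,D(M_0,\omega,L_0)\le\varepsilon$.*

In (a) the point $\omega$ need not be typical for $M$. This is what allows us to use a slightly wrong $M$.

PROOF. (a) Run $\tau_M$ from $(\omega,x)$. Only transitions in $\Gamma$ occur, so $(x_t,c,\Gamma)\in B_tL$ for all $t$. In particular, $B_tL$ is never empty. The measure $\theta^{jn}B_{jn}M$ gives positive mass to $\Omega\times\{B_{jn}L\}$. Induction with (5) now gives $\theta^{jn}B_{jn}M\in\mathcal A$ for every $j$.

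Given the past, the expected average reward in block $j$ is therefore at least $c-d_j(M,\omega,L)$. The strong law for bounded martingale differences yields (a).

(b) The finite measure $\nu(dM)M(d\omega,dL)$ is invariant under $(M,\omega,L)\mapsto(\theta M,\theta\omega,L)$. For each $b$, the law of $(bM_0,\omega,bL_0)$ is at most this measure. Apply the ergodic theorem for the $n$-th power of the map to the function $\Delta_n(\omega,L,\beta(M))$. The limit of its averages has the same integral as the function itself. Bounding the maximum over $b$ by the sum and using (4), we obtain (b). The lemma is proved.

**Lemma 5.** *Some Borel set that contains $M_0$ almost surely has a countable Borel partition with the following property. For $M$, $M'$ in the same cell, the set of $j$ such that $\beta(\theta^{jn}bM)\ne\beta(\theta^{jn}bM')$ for some $b$ has upper density at most $\varepsilon$.*

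PROOF. Identify the finitely many values of $\beta$ with distinct integers. Choose continuous functions $\varphi_k$ on $\mathcal M$ with $\sum_k\int|\beta-\varphi_k|\,d\nu<\infty$, and put
$$r_k(M)=\limsup_m\frac1m\sum_{j<m}|\beta-\varphi_k|(\theta^{jn}M).$$
By the ergodic theorem, $\sum_k\int r_k\,d\nu<\infty$. Hence for almost every value $M$ of $M_0$ there is a least $k=k(M)$ with $\sum_br_k(bM)\le\varepsilon/6$.

Choose $\delta_k>0$ so that $\varphi_k$ varies by less than $1/3$ over distances at most $\delta_k$. Divide $\{k(M)=k\}$ into finitely many Borel cells of diameter at most $\delta_k$.

Let $M$, $M'$ lie in one cell. The maps $\theta^{jn}b$ do not increase distances. So if $\beta$ differs at $\theta^{jn}bM$ and $\theta^{jn}bM'$, then $|\beta-\varphi_k|\ge1/3$ at one of these points. The upper density of such $j$ is at most $3(\varepsilon/6+\varepsilon/6)=\varepsilon$. The lemma is proved.

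PROOF OF THEOREM 1. Refine the partition of Lemma 5 so that the family $\{L:M(\Omega\times\{L\})>0\}$ is constant on each cell, and discard the points that are not safe. Choose a point $M^i$ in each nonempty cell, and let $J$ be the index of the cell containing $M_0$. Then $J$ is $\mathcal F_0$-measurable.

Almost surely, Lemma 4(a) applies to $M^J$, $L_0$, $s_0$ and $\omega$. By Lemma 5, $D(M^J,\omega,L_0)\le D(M_0,\omega,L_0)+\varepsilon$. With Lemma 4(b) this gives
$$E\,g(\omega,x_0,\tau_{M^J})\ge Ec_*-2\varepsilon\ge v^*-3\varepsilon .$$
Lemma 1(c) provides $\sigma\in\Sigma$ with $u(\sigma)\ge v^*-4\varepsilon$. Since $\varepsilon$ is arbitrary, (1) completes the proof.

PROOF OF COROLLARY 1. If $\theta$ is the identity, both hypotheses of Theorem 1 hold automatically. The policy $\tau_M$ then needs to remember only $B_{jn}$ and the signals of the current block. So the policy $\sigma$ constructed above is a finite automaton. For fixed $\omega$, its memory and the state form a finite homogeneous Markov chain. Hence $\bar q_N$ converges almost surely, and $u(\sigma)=w(\sigma)=W(\sigma)$.

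**4.** We now prove Theorem 2. Let $X=A=\{0,1\}$, $Y=\{0,1,*\}$ and $x_0=0$. In state 0 the reward is zero, and the next state equals the control. State 1 is absorbing. There the control $a$ earns 1 if $a=f(\omega)$ and 0 otherwise, where $f:\Omega\to\{0,1\}$ is Borel. The signal emitted in state $x$ has a strictly positive distribution $\kappa_x(\cdot\mid\omega)$, so the CMP is regular.

We shall choose $f$, $\kappa_0$, $\kappa_1$ so that what is learned in state 0 stays useful for a long time, but not forever. The next lemma fits countably many messages into three symbols. Throughout this section the integers $m_k$, $T_k$, $N_k$ satisfy
$$m_0\ge10,\qquad T_k=2^{k+10}m_k,\qquad m_{k+1}\ge4T_k,\qquad N_k=3\cdot2^kT_k .$$

**Lemma 6.** *Let $\theta$ be aperiodic, and let $\varphi_k:\Omega\to\{0,1\}^{m_k}$, $k\ge0$, be Borel. There is a strictly positive kernel $\kappa(y\mid\omega)$ with the following property. Suppose that, given $\omega$, symbols are emitted independently with distributions $\kappa(\cdot\mid\theta^t\omega)$. From the symbols in any fixed window of $3T_k$ consecutive times, one can compute a time $s$ in the window and a word that equals $\varphi_k(\theta^s\omega)$ with probability at least $1-2^{-k-5}$.*

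PROOF. By a standard form of Rokhlin's lemma, there is a set $U_k$ that almost every orbit visits with gaps between $T_k$ and $2T_k$. A visit at time $s$ generates a *$k$-packet*: the word $*\varphi_k(\theta^s\omega)*$, placed at times $s,\dots,s+m_k+1$. Since $\sum(m_k+2)/T_k<\infty$, almost surely each time is covered by finitely many packets.

At a covered time, take the packet with the largest $k$ and emit its symbol with error probability $1/T_k$. At an uncovered time, emit $*$ with error probability $1/T_0$. An error produces either of the other two symbols with equal probability. The decoder takes the first occurrence in the window of $m_k$ binary symbols enclosed by two symbols $*$.

The window contains a whole $k$-packet. It meets a packet of higher level with probability at most $\sum_{j>k}2m_j/T_j=2^{-k-9}$. It meets at most four $k$-packets, and an error occurs in one of them with probability at most $4(m_k+2)/T_k\le2^{-k-7}$.

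Outside these events, the decoder can fail only because of a binary run of length $m_k$ that is disjoint from the $k$-packets. In a given interval of length $m_k$, packets of lower levels cover at most $\sum_{j<k}2m_j\cdot3m_k/T_j<m_k/2$ times. All the other times must carry errors. The probability of such a run is therefore at most $3T_k\,2^{-5m_k}\le2^{-k-7}$. The three bounds add up to less than $2^{-k-5}$. The lemma is proved.

The sets $U_k$ may be chosen measurable with respect to any prescribed aperiodic factor.

PROOF OF THEOREM 2. An ergodic environment without discrete spectrum is aperiodic, so two cases suffice.

*Case 1: $\theta$ is aperiodic and has zero entropy.* Choose $f$ so that $F=2f-1$ does not lie in the closed span of the eigenfunctions. Write $F=F_d+F_c$, where $F_d$ is the projection onto that span. Then $\|F_d\|_2<1$. Let $\kappa_1$ be the uniform distribution.

Call $(f(\omega),\dots,f(\theta^{N-1}\omega))$ the *$N$-name* of $\omega$. Its entropy is $o(N)$, while $N_k/m_k$ depends only on $k$. Apply Markov's inequality to minus the logarithm of the probability of the name. If $m_k$ is large enough, we obtain a list of at most $2^{m_k/2}$ words that contains the $2N_k$-name with probability at least $1-2^{-k}$. Choose the $m_k$ successively in this way, with $N_k+1\le2^{m_k/2}$.

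The words in the list have at most $2^{m_k}$ subwords of length $N_k$. Let $\varphi_k(\omega)$ encode the $N_k$-name of $\omega$ whenever it is such a subword, and take $\kappa_0$ from Lemma 6. After $3T_k$ steps in state 0, with probability at least $1-2^{1-k}$, the controller has correctly decoded all the remaining values of $f$ before time $N_k$. Hence $v_{N_k}\to1$.

Now fix any policy. Let $h$ run over the countably many observed histories that end with the entrance into state 1, and let $\psi_h(\omega)$ be the probability of $h$ given $\omega$. Then $\sum_h\psi_h\le1$. Given $h$, the later controls are independent of $\omega$. Therefore
$$E^\pi q_t\le\frac12+\frac12\sum_h\Big|\int\psi_h\cdot F\circ\theta^t\,dP\Big|\le\frac{1+\|F_d\|_2}2+\frac12\sum_h\Big|\int\psi_h\cdot F_c\circ\theta^t\,dP\Big| .$$
The spectral measure of $F_c$ has no atoms. By Wiener's lemma, each term of the last sum tends to zero in the Cesàro sense. The terms outside a finite set $I$ add up to at most $\|\sum_{h\notin I}\psi_h\|_2$, uniformly in $t$, and this can be made arbitrarily small. Thus $V\le(1+\|F_d\|_2)/2<1=v^*$.

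*Case 2: $\theta$ is ergodic and has positive entropy.* We use Sinai's theorem [13]: every countable-valued i.i.d. process whose entropy is smaller than that of an ergodic system is a factor of that system.

Fix any admissible sequence $m_k$, and consider the following i.i.d. process. At time $t$ draw a level $K_t\ge-1$, with $P(K_t\ge k)=\rho_k>0$ for $k\ge0$. For each $k$ with $0\le k\le K_t$, also draw a function $\{0,1\}^k\to\{0,1\}$ (a *key*) and one bit (a *selector*), uniformly and independently. Choose the decreasing numbers $\rho_k$ so small that $N_k\rho_k\le2^{-k-5}$ and the entropy is less than that of $\theta$. All our data will be functions of this factor.

Let $R_k^t$ and $e_k^t$ be the key and the selector of level $k$ drawn most recently at or before time $t$. Define
$$C_k^t(i)=R_k^t(i)\oplus R_{k+1}^t(i\,e_k^t),\qquad i\in\{0,1\}^k,$$
where $\oplus$ is addition modulo 2. The objects $R_k$, $e_k$, $C_k$ change only when $K_t\ge k$. Let $f(\theta^t\omega)$ be the single bit $R_0^t$. At every time,
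$$R_0=C_0\oplus C_1(e_0)\oplus\dots\oplus C_{k-1}(e_0\dots e_{k-2})\oplus R_k(e_0\dots e_{k-1}). \tag{6}$$
Since $m_k\ge2^k+1$, Lemma 6 gives a kernel $\kappa_0$ that transmits the $R_k$ and a kernel $\kappa_1$ that transmits the pairs $(C_k,e_k)$. We choose the sets $U_k$ to depend only on the sequence $(K_t)$.

For the horizon $N_k$, read $R_k$ during the first $3T_k$ steps and then enter state 1. At each time $t\ge6T_k$, read each pair $(C_j,e_j)$, $j<k$, from the last $3T_j$ signals, and guess $f$ by (6). At level $j\le k$ the reading is wrong or out of date with probability at most $2\cdot2^{-j-5}$. These bounds sum to less than $1/8$. Hence $v^*\ge7/8$.

It remains to show that $V\le1/2$. Fix a policy and $\delta>0$. Let $\tau$ be the first time at which control 1 is used, and choose $m$ with $P^\pi(m<\tau<\infty)<\delta$. Choose first $r$ and then $k$ so that the following event $G$ has probability at least $1-\delta$:

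- every packet that meets $[0,m]$ has level at most $k$ and starts in $[-r,m]$;
- $K_t<k$ for all $t\in[-r,m]$.

For an infinite binary sequence $\xi$, put $\chi(\xi)=0$ if $\xi_j=e_j^0$ for all $j\ge k$, and $\chi(\xi)=1$ otherwise. Keep the levels and selectors, and change the keys by
$$R_j^t(i)\ \mapsto\ R_j^t(i)\oplus\chi(i\,e_j^t\,e_{j+1}^t\dots).$$
The added function depends only on the selectors, and it changes only when $K_t\ge j$. So the transformation adds a fixed function to each freshly drawn key, given the levels and selectors, and it preserves the law of the process.

The transformation leaves every $C_j^t$ unchanged. On $G$ it also leaves unchanged the keys $R_j^t$ with $j\le k$ and $-r\le t\le m$. Consequently, on $G$ it does not change the conditional probability of any observed history with $\tau\le m$.

On the other hand, it reverses $R_0^t$ on the event $G_t=\{e_j^t\ne e_j^0\text{ for some }j\ge k\}$. The events $G$ and $G_t$ are preserved, and $P(G_t)\to1$. So for $t>m$, the guess at time $t$ is correct on exactly half of the event $G\cap G_t\cap\{\tau\le m\}$. It follows that $\limsup_tE^\pi q_t\le1/2+2\delta$, whence $V\le1/2$. The theorem is proved.

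**5.** The next two examples show that Theorem 1 needs both the finiteness of the control set and regularity.

EXAMPLE 1. *The equality $v=V$ of [1] can fail with one unknown constant parameter, a compact control set and continuous data.*

Let $\omega$ be uniform on $[0,1]$ and let $\theta$ be the identity. There are a working state, in which the process starts, and an absorbing state with reward zero. Let $A=[0,1]\cup\{2\}$. In the working state, control 2 is a test: it earns nothing, keeps the state, and emits the signal 1 with probability $\omega$. A control $a\in[0,1]$ earns 1 and causes absorption with probability $\phi(|a-\omega|)$. In all other cases the signal is 0.

Define $\phi$ recursively, starting from $N_1=1$. Given $N_k$, choose $n_k\ge\sum_{j<k}(j+1)n_j$ so large that $n_k$ tests estimate $\omega$ within $4^{-N_k}/2$ with probability at least $1-2^{-k}$. Put
$$\phi(4^{-N_k})=N_k^{-1/2},\qquad\phi(4^{-N_k}/2)=\min\{N_k^{-1/2},\,2^{-k}/(kn_k)\}.$$
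Then choose $N_{k+1}$ so that $N_{k+1}^{-1/2}$ is smaller than the last number. Extend $\phi$ to a continuous nondecreasing function from $[0,1]$ to $[0,1]$.

A nonrandomized policy can use at most $2^N$ different controls in its first $N$ steps. With probability at least $1-2^{1-N}$, all of them lie at distance at least $4^{-N}$ from $\omega$. The expected total reward is then at most $1/\phi(4^{-N})$. Thus $v_{N_k}\le2^{1-N_k}+N_k^{-1/2}$, and $v=0$.

Now, for $k=k_0,k_0+1,\dots$, make $n_k$ tests and then use the resulting estimate as the control $kn_k$ times. Absorption has probability at most $\sum_{k\ge k_0}2^{1-k}$. If it does not occur, the average reward at the end of stage $k$ is at least $k/(k+2)$. Hence $V=1$.

EXAMPLE 2. *A finite CMP over a rotation of the circle may have no uniform value if it is not regular.*

Let $\theta\omega=\omega+\alpha\pmod1$, with Lebesgue measure. Take an irrational $\alpha$ such that $d\alpha$ is within $d^{-3}$ of an integer for infinitely many $d$. Let $f$ be the indicator of $[0,1/2)$. Modify the CMP of §4 as follows. In state 0 the signal is $f(\omega)$, and elsewhere it is constant. A wrong guess in state 1 leads to a third state, which is absorbing and has reward zero.

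For the above $d$, the $d^2$-name of $\omega$ has period $d$ with probability at least $1-2/d$. Observing one period and repeating it shows that $v^*=1$. However, given the history up to the entrance into state 1, the guesses are independent of $\omega$. An infinite sequence of guesses is correct for at most one $\omega$. So under every policy the total reward is almost surely finite, and $V=0$.

**6.** In Case 2 of §4 the data depend on the remote past of an i.i.d. process. Lemma 1 also gives a positive result when the sequence of data itself mixes in total variation.

Let $\theta$ be the shift on sequences $\omega=(\xi_t)_{t\in\mathbb Z}$ over a finite alphabet. Write $\omega^-=(\xi_t)_{t<0}$ and $\omega^+=(\xi_t)_{t\ge0}$, with laws $P^-$ and $P^+$. The process is *absolutely regular* if the total variation distance $\gamma_n$ between the joint law of $\omega^-$ and $(\xi_t)_{t\ge n}$ and the product of their laws tends to zero.

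**Theorem 3.** *Let $(\xi_t)$ be stationary, finite-valued and absolutely regular. Suppose that $q$ and $p$ depend on $\omega$ only through $\xi_0$, and that $x_0$ is independent of $\omega$. Then the conclusion of Theorem 1 holds for the finite CMP, whether or not it is regular.*

PROOF. We first check that $P\ll P^-\otimes P^+$. Let $C$ be null for the product. Let $C_n$ consist of the pairs $(\omega^-,\eta)$ such that $(\omega^-,h\eta)\in C$ for some word $h$ of length $n$ that has positive conditional probability given $(\xi_t)_{t\ge n}=\eta$. Then $C_n$ is null for the corresponding product. Hence $P(C)\le P(C_n)\le\gamma_n\to0$.

Take $Q$ from Lemma 1. Under each $Q_k$, the future $\omega^+$ is conditionally independent of $\mathcal F_0$ given $\omega^-$. This property is expressed by integrals of cylindrical functions, so it holds under $Q$. Therefore the conditional distribution of $(\omega^+,x_0)$ given $\mathcal F_0$ has a density with respect to the product of $P^+$ and counting measure.

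The function $g$ depends on $\omega$ only through $\omega^+$, and the space of densities is separable in $L^1$. So there are countably many $\tau_i\in\Sigma$ such that, for every density $\psi$,
$$\sup_i\int\psi\,g(\cdot,\cdot,\tau_i)=\sup_{\sigma\in\Sigma}\int\psi\,g(\cdot,\cdot,\sigma).$$
Consequently some $\mathcal F_0$-measurable index $J$ satisfies
$$E_Qg(\omega,x_0,\tau_J)\ge E_Qg(\omega,x_0,\sigma_0)-\varepsilon=v^*-\varepsilon .$$
The last equality follows from Lemma 1(a), (b) and the ergodic theorem. Lemma 1(c) and (1) complete the proof.

## REFERENCES

[1] E. A. Feinberg (Fainberg), *An ε-optimal control of a finite Markov chain with an average reward criterion*, Theory Probab. Appl., 25 (1980), pp. 70–81.

[2] D. Blackwell, *Discrete dynamic programming*, Ann. Math. Statist., 33 (1962), pp. 719–726.

[3] D. Rosenberg, E. Solan and N. Vieille, *Blackwell optimality in Markov decision processes with partial observation*, Ann. Statist., 30 (2002), pp. 1178–1193.

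[4] J. Renault, *Uniform value in dynamic programming*, J. Eur. Math. Soc., 13 (2011), pp. 309–330.

[5] X. Venel and B. Ziliotto, *Strong uniform value in gambling houses and partially observable Markov decision processes*, SIAM J. Control Optim., 54 (2016), pp. 1983–2008.

[6] K. Chatterjee, R. Saona and B. Ziliotto, *Finite-memory strategies in POMDPs with long-run average objectives*, Math. Oper. Res., 47 (2022), pp. 100–119.

[7] K. M. van Hee, *Bayesian Control of Markov Chains*, Mathematisch Centrum, Amsterdam, 1978.

[8] P. R. Kumar, *A survey of some results in stochastic adaptive control*, SIAM J. Control Optim., 23 (1985), pp. 329–380.

[9] T. Bousch and J. Mairesse, *Finite-range topical functions and uniformly topical functions*, Dyn. Syst., 21 (2006), pp. 73–114.

[10] J. Renault and X. Venel, *Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces*, Math. Oper. Res., 42 (2017), pp. 349–376.

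[11] S. Ferenczi, *Measure-theoretic complexity of ergodic systems*, Israel J. Math., 100 (1997), pp. 189–207.

[12] R. van Handel, *On the exchange of intersection and supremum of σ-fields in filtering theory*, Israel J. Math., 192 (2012), pp. 763–784.

[13] Ya. G. Sinai, *On a weak isomorphism of transformations with invariant measure*, Mat. Sb., 63 (1964), pp. 23–42.
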